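\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newcommand\calB{\mathcal{B}}
\newcommand\calF{\mathcal{F}}
\newcommand\calW{\mathcal{W}}
\newcommand\ZFC{\mathsf{ZFC}}
\newcommand\vc{\operatorname{vc}}
\newcommand\cf{\operatorname{cf}}
\newcommand\restr{\mathbin{\upharpoonright}}
\newcommand\symdif{\mathbin{\triangle}}
\newcommand\card[1]{\mathopen|{#1}\mathclose|}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[Machine learning and finitely many cardinals]
{Machine learning and finitely many cardinals:\\
proper compression of VC classes on arbitrary sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
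The finite subsets of a set have a monotone compression scheme exactly when
the set has fewer than $\aleph_\omega$ elements. The authors who used this to
obtain an undecidable learning problem asked whether every family of finite
VC~dimension has such a scheme or, equivalently, a proper sample compression
scheme.

In this note I prove that it does, on a set of any cardinality. The main step
is a decomposition theorem in the style of Kuratowski: if a family of
VC~dimension~$d$ covers every finite subset of a set, then that set can be built
from subsets of members of the family by taking increasing unions at most $d+1$
times. As a result the passage from finite to arbitrary domains adds at most
$d+1$ points to a scheme. The proofs are in $\ZFC$, and the schemes are not
required to be measurable.
\end{abstract}

\maketitle

\section*{Introduction}

Ben-David, Hrube\v{s}, Moran, Shpilka and Yehudayoff showed in~\cite{BHMSY17}
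and~\cite{BHMSY19} that the learnability of the family of finite subsets of the
unit interval cannot be decided in~$\ZFC$. Their proof runs through a game: one
player sees a finite set and passes on a few of its points, and from these the
other must produce a member of the family that contains the whole set.
Hart explained in~\cite{Hart} that the strategies in this game are the
decompositions by which Kuratowski~\cite{Kuratowski} characterized the
cardinals~$\aleph_k$. One pays one point for each of
$\aleph_0$, \dots,~$\aleph_k$.

The family of all finite sets has infinite VC~dimension. In
\cite[Section~3]{BHMSY17} the authors ask whether the game can always be won
when the dimension is finite, and they show that this is the same as asking for
\emph{proper} sample compression schemes. Schemes that may answer with a set
outside the family were found by Moran and Yehudayoff~\cite{MY}. For those the
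size of the domain is irrelevant, by the compactness theorem of Ben-David and
Litman~\cite{BL}. That argument does not apply to proper schemes, because a limit
of members of a family need not be a member. Nor does finite VC~dimension keep
Set Theory out of proper learning in general: \cite{BMM} has an undecidable
learning problem for a class of dimension two.

In the first part of this note I show that Kuratowski's method is always enough
to get back from a limit to the family. Whatever the sizes of the domain and of
the members, one needs only finitely many cardinals, and the number of
uncountable ones is at most the VC~dimension. This yields a compactness theorem
for proper schemes. In the second part I construct schemes on finite domains,
which completes the answer to the question.

For countable families the decomposition theorem amounts to the fact that a limit
point of a VC~class is the limit of a sequence. This is a case of a theorem of
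Bourgain, Fremlin and Talagrand~\cite{BFT}; see Simon~\cite{Simon}. The closest
uncountable result that I know of is by Bays, Ben-Neria, Kaplan and Simon
\cite[Proposition~3.3 and Remark~3.7]{BBKS}: if sets of size less
than~$\aleph_\alpha$ cover all finite subsets of a set of
size~$\aleph_{\alpha+n}$, then their VC~dimension is larger than~$n$; see
also~\cite{BKP}. The idea that different cardinals contribute independently to
the dimension comes from there.

Proper schemes for VC~classes are also the subject of a recent preprint of
Chernikov~\cite{Chernikov}. I have not been able to compare its hypotheses and
proofs with mine, and it has priority for whatever part of
Theorem~\ref{thm.all} it contains. I claim no novelty for finite or countable
domains. By another recent preprint,~\cite{Lower}, proper schemes must in general
have size exponential in the dimension. Our main results,
Theorems~\ref{thm.cover}, \ref{thm.compact} and~\ref{thm.decomposition}, show
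that the additional cost of an infinite domain is only linear. Neither preprint
is used below.

The Set Theory that we need consists of regular cardinals and ultrafilters.

\section{The compression problem}

Throughout, $\calF$ is a non-empty family of subsets of a set~$X$. Its trace on a
set~$Y$ is $\calF\restr Y=\{F\cap Y:F\in\calF\}$. The family \emph{shatters}~$Y$
if this trace is the power set of~$Y$, and its \emph{VC~dimension}, $\vc\calF$,
is the supremum of the sizes of the finite sets that it shatters.
A \emph{sample} is a finite set that is contained in a member of~$\calF$.

\begin{definition}
A \emph{monotone compression scheme of size~$k$} for~$\calF$ is a function
$\eta:X^{\le k}\to\calF$ such that for every sample~$S$ there is a sequence
$\sigma(S)\in S^{\le k}$ with $S\subseteq\eta(\sigma(S))$.

The scheme is \emph{stable} if $\sigma$ can be chosen so that
$\sigma(S')=\sigma(S)$ whenever $S'$ is a subset of~$S$ that contains all terms
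of~$\sigma(S)$.
\end{definition}

These are the uniform schemes of~\cite{BHMSY17}: one function serves samples of
all sizes. As in that paper the sequences are ordered and may have repetitions;
there is no other side information.

If we replace each $F\in\calF$ by the graph of its characteristic function then
we get a family of subsets of $X\times\{0,1\}$ with the same VC~dimension.
A monotone scheme for the graphs is a \emph{proper sample compression scheme}
for~$\calF$. From at most $k$ labelled examples it produces a member of~$\calF$
that labels the whole sample correctly.

\subsection{The results}

We call $\calF$ an \emph{$\omega$-cover} of a set~$Z$ if every finite subset
of~$Z$ is contained in a member of~$\calF$; we allow $Z$ itself to be contained
in a member. This is the situation of~\cite{BHMSY19}, in which there is nothing to
compress on any finite part of~$Z$. A family is \emph{directed} if any two of its
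members are contained in a third.

\begin{theorem}\label{thm.cover}
If $\calF$ is an $\omega$-cover of~$X$ and $\vc\calF\le d$, then $\calF$ has a
stable monotone compression scheme of size~$d+1$. If $\calF$ is also directed
then it has one of size~$d$.
\end{theorem}

\begin{theorem}\label{thm.compact}
Assume $\vc\calF\le d$. If $\calF\restr Y$ has a monotone compression scheme of
size~$k$ for every finite $Y\subseteq X$, then $\calF$ has one of size $k+d+1$.
If the given schemes are stable then so is the new one.
The same holds for proper sample compression schemes.
\end{theorem}

\begin{theorem}\label{thm.all}
There is a constant~$C$ such that every family of finite VC~dimension~$d$, on any
set, has a monotone compression scheme and a proper sample compression scheme of
size at most~$2^{Cd}$.
\end{theorem}

We shall see in Example~\ref{ex.sharp} that the bound for directed families is
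exact, and that the other two occurrences of $d+1$ cannot be lowered to $d-1$.

In terms of learning, Theorem~\ref{thm.cover} says that from $n$ independent
draws from any finitely supported distribution one can find a member of~$\calF$
that misses an expected mass of at most $(d+1)/(n+1)$. This is the usual
leave-one-out argument: by stability all but at most $d+1$ out of $n+1$ draws
belong to the set that is computed from the other~$n$.

\subsection{Three standard facts}

We fix~$d$ and put $N=2^{d+1}$. In the first two facts $\vc\calF\le d$.
\begin{enumerate}
\item[(F1)] On a set of at most $n$ points $\calF$ has at most $(n+1)^d$ traces
  (Sauer~\cite{Sauer}, Shelah~\cite{Shelah}).
\item[(F2)] The family of the sets $\{F\in\calF:x\in F\}$, for $x\in X$, has
  VC~dimension less than~$N$ (Assouad~\cite{Assouad}). So the points of~$X$ do
  not realize all patterns of membership in a sequence of $N$~members
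  of~$\calF$, and they realize at most $(n+1)^N$ patterns in a sequence of
  $n$~members.
\item[(F3)] There is a constant $c\ge1$ with the following property. Given a
  family of VC~dimension at most $e\ge1$ on a finite probability space and
  $0<\varepsilon\le1$, there is a non-empty sequence of at most
  $ce/\varepsilon^2$ points in which the relative frequency of every member is
  within~$\varepsilon$ of its measure (Vapnik and Chervonenkis~\cite{VC};
  see~\cite{LLS} for this bound). Such a sequence is an
  \emph{$\varepsilon$-approximation}.
\end{enumerate}
We also use that the VC~dimension does not change when we take the symmetric
difference of all members with one fixed set.

\section{A translation into chains}

Kuratowski's construction writes $\omega_k$ as an increasing union of smaller
sets, does the same with each of these, and continues until the sets are finite.
We do this too, but we may skip cardinals. A \emph{$\kappa$-chain} is a sequence
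$\langle Z_\xi:\xi<\kappa\rangle$ of sets with $Z_\xi\subseteq Z_\zeta$ whenever
$\xi\le\zeta$.

\begin{definition}
Let $s$ be a finite set of infinite regular cardinals. We define by recursion
when a family~$\calW$ \emph{$s$-covers} a set~$Z$.
\begin{itemize}
\item If $s=\emptyset$ this means that $Z$ is contained in a member of~$\calW$.
\item If $\kappa=\max s$ it means that $Z$ is the union of a $\kappa$-chain of
  sets, each of which is $(s\setminus\{\kappa\})$-covered by~$\calW$.
\end{itemize}
\end{definition}

For example, the finite subsets of~$Z$ form an
$\{\aleph_0,\dots,\aleph_k\}$-cover if and only if $\card Z\le\aleph_k$.
Clearly the relation persists if we shrink~$Z$ or enlarge~$\calW$.
We write $\calW[b]=\{F\in\calW:b\subseteq F\}$.

\begin{lemma}\label{lem.basic}
Assume that $\calW$ $s$-covers~$Z$.
\begin{enumerate}
\item[(a)] $\calW$ is an $\omega$-cover of~$Z$, and it has a subfamily of
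  cardinality at most $\max(s\cup\{\aleph_0\})$ that $s$-covers~$Z$.
\item[(b)] If $b\subseteq Z$ is finite then $\calW[b]$ $s$-covers~$Z$.
\item[(c)] $\calW\restr Z$ has a stable monotone compression scheme of
  size~$\card s$.
\end{enumerate}
\end{lemma}

\begin{proof}
All three parts go by induction on~$\card s$ and are clear for $s=\emptyset$.
Otherwise fix a chain $\langle Z_\xi:\xi<\kappa\rangle$ as in the definition.
For~(a) note that a finite subset of~$Z$ lies in some~$Z_\xi$, and take the union
of the subfamilies obtained for the~$Z_\xi$. For~(b) discard the initial segment
of the chain whose terms do not contain~$b$.

For~(c) fix a linear order of~$Z$ and a stable scheme for each~$Z_\xi$. For
$x\in Z$ let $\xi(x)$ be the first~$\xi$ with $x\in Z_\xi$. Given a non-empty
finite~$S$ take the first $x\in S$ for which $\xi(x)$ is maximal. Then
$S\subseteq Z_{\xi(x)}$. Send $x$, followed by the sequence that the scheme
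for~$Z_{\xi(x)}$ assigns to~$S$. Removing points that were not sent changes
neither~$x$ nor the rest of the sequence.
\end{proof}

Here is the decomposition theorem.

\begin{theorem}\label{thm.decomposition}
Let $\calF$ be an $\omega$-cover of~$Z$ with $\vc\calF\le d$. Then $\calF$
$s$-covers~$Z$ for a finite set~$s$ of infinite regular cardinals of which at
most~$d$ are uncountable. If $\calF$ is directed then one can have
$\card s\le d$.
\end{theorem}

We prove it in the next section and first draw the conclusions.
Theorem~\ref{thm.cover} follows at once, by Lemma~\ref{lem.basic}(c).

\begin{proof}[Deriving Theorem~\ref{thm.compact}]
Let $\eta_Y$ and $\sigma_Y$ make up a scheme of size~$k$ for $\calF\restr Y$.
Take an ultrafilter on the family of finite subsets of~$X$ that contains
$\{Y:x\in Y\}$ for every~$x$. For $\bar x\in X^{\le k}$ put
$$
A(\bar x)=\{y\in X: y\in\eta_Y(\bar x)\text{ for almost all }Y\}.
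$$
If $S$ is a sample then $S^{\le k}$ is finite, so $\sigma_Y(S)$ has the same
value~$\bar x$ for almost all~$Y$, and $S\subseteq A(\bar x)$.
So far this is the compactness argument of~\cite{BL}.

A finite subset of~$A(\bar x)$ lies in some $\eta_Y(\bar x)$, hence $\calF$ is an
$\omega$-cover of~$A(\bar x)$. Fix for each~$\bar x$ a stable scheme of size $d+1$
for $\calF\restr A(\bar x)$, as constructed in Lemma~\ref{lem.basic}(c). That
scheme assigns sequences of one and the same length to all non-empty sets.
We compress a non-empty sample~$S$ to~$\bar x$ followed by this second sequence,
padded to length $d+1$ with the first point of~$S$ in a fixed linear order.
From the result one recovers~$\bar x$ by deleting the last $d+1$ terms, and then
a member of~$\calF$ that contains~$S$. The empty sample is compressed to the
empty sequence.

Assume that the $\sigma_Y$ are stable and that $S'\subseteq S$ contains all terms
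that were sent. Then $\sigma_Y(S')=\bar x$ for almost all~$Y$, and so the last
$d+1$ terms are unchanged as well.

For proper schemes apply this to the graphs. Every finite subset of
$X\times\{0,1\}$ lies in a finite set $Y\times\{0,1\}$, and a scheme restricts to
a scheme on any smaller domain.
\end{proof}

The theorem also describes all pointwise limits of a VC~class.

\begin{corollary}
Let $\vc\calF\le d$ and let $A$ belong to the closure of~$\calF$ in
$\{0,1\}^X$. There are infinite regular cardinals $\kappa_1>\dots>\kappa_r$, with
$r\le d+1$, and a function $F:\kappa_1\times\dots\times\kappa_r\to\calF$ such that
every $x\in X$ satisfies
$$
\forall^*\xi_1\,\forall^*\xi_2\cdots\forall^*\xi_r\,
\bigl(x\in F(\xi_1,\dots,\xi_r)\iff x\in A\bigr),
$$
where $\forall^*\xi_i$ means `for all sufficiently large $\xi_i<\kappa_i$'.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm.decomposition} to the $\omega$-cover
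$\{X\setminus(F\symdif A):F\in\calF\}$ of~$X$.
\end{proof}

\begin{example}\label{ex.sharp}
Let $X$ be the union of disjoint copies $X_1$, \dots,~$X_d$ of
$\omega_1$, \dots,~$\omega_d$. Let $\calF$ consist of the sets that meet
every~$X_i$ in a proper initial segment. This is a directed $\omega$-cover of
VC~dimension~$d$, and its finite traces have monotone schemes of size~$0$.

Given any $\eta:X^{\le d-1}\to\calF$ we choose $x_d$, \dots,~$x_1$, in this order.
There are fewer than~$\aleph_i$ finite sequences~$\bar y$ in
$X_1\cup\dots\cup X_{i-1}\cup\{x_{i+1},\dots,x_d\}$, so we can take $x_i\in X_i$
outside all the corresponding sets~$\eta(\bar y)$. A sequence~$\bar y$ of length
less than~$d$ in $\{x_1,\dots,x_d\}$ omits some~$x_i$, and then
$x_i\notin\eta(\bar y)$. Thus $\calF$ has no monotone scheme of size $d-1$.
\end{example}

\section{On VC dimension and decompositions}

In this section we prove Theorem~\ref{thm.decomposition}. By passing to the trace
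we may assume that $\calF$ is an $\omega$-cover of~$X$ and that we have to
decompose~$X$. For $Z\subseteq X$ we let $\tau(Z)$ be the least cardinality of a
subfamily of~$\calF$ that is an $\omega$-cover of~$Z$.

If $\tau(Z)$ is finite then $Z$ is contained in a member of~$\calF$. Indeed,
otherwise we could pick a point of~$Z$ outside each member of the finite
subfamily, and the set of these points would not be covered.

\subsection{Cutting a set into few pieces}

The set~$Z$ may be much larger than~$\tau(Z)$. Our first lemma lets us treat it
as if it had only $\tau(Z)$ points. The proof adapts the alternation argument that
is familiar from the model theory of NIP formulas, compare~\cite{Simon}.

\begin{lemma}\label{lem.pieces}
If $\lambda=\tau(Z)$ is infinite then $Z=\bigcup_{\zeta<\lambda}Y_\zeta$, where
every union of finitely many of the~$Y_\zeta$ is contained in a member
of~$\calF$.
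\end{lemma}

\begin{proof}
Let $\calW\subseteq\calF$ be an $\omega$-cover of~$Z$ of cardinality~$\lambda$.
Take an ultrafilter~$u$ on~$\calW$ that contains $\calW[b]$ for every finite
$b\subseteq Z$.

For $\pi\in\{0,1\}^N$ let $T_N^\pi$ be the set of sequences in~$\calW^N$ in which
no point has membership pattern~$\pi$. Going downward define
$$
T_j^\pi=\bigl\{\bar F\in\calW^j:
  \{G\in\calW:\bar F{}^\frown G\in T_{j+1}^\pi\}\in u\bigr\}.
$$
By~(F2) the finitely many sets $T_N^\pi$ cover~$\calW^N$. As $u$ is an
ultrafilter it follows that for every~$j$ the sets $T_j^\pi$ cover~$\calW^j$.
Fix~$\pi$ such that the empty sequence belongs to~$T_0^\pi$.

For $j<N$ and $\bar F\in T_j^\pi$ put
$$
\calW_{\bar F}=\{G\in\calW:\bar F{}^\frown G\in T_{j+1}^\pi\}
\quad\text{and}\quad
Y_{\bar F}=Z\cap\bigcap\calW_{\bar F}.
$$
There are at most $\lambda$ sets~$Y_{\bar F}$. Finitely many of the
families~$\calW_{\bar F}$ have a common member, because they belong to~$u$, and
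that member contains the corresponding sets~$Y_{\bar F}$.

Suppose that $x\in Z$ belongs to no~$Y_{\bar F}$. Then every $\calW_{\bar F}$ has
a member that omits~$x$. It also has a member that contains~$x$, because it meets
$\calW[\{x\}]$. So we can build, one term at a time, a sequence in~$T_N^\pi$ in
which $x$ has pattern~$\pi$. This contradicts the definition of~$T_N^\pi$.
\end{proof}

\subsection{Ladders}

We need a way of turning cardinals into dimensions. A \emph{ladder} is a sequence
$\langle a_m:m<\omega\rangle$ of finite subsets of~$X$, its \emph{rungs}, whose
sizes are bounded. A set~$F$ \emph{stops at~$m$} on the ladder if it
contains~$a_l$ for all $l<m$ but does not contain~$a_m$.

A list of $k$ ladders determines countably many \emph{cells}, one for every
$\bar m\in\omega^k$. The cell of~$\bar m$ consists of the members of~$\calF$ that
stop at~$m_j$ on the $j$th ladder, for all~$j$. If $k=0$ the only cell
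is~$\calF$.

\begin{lemma}\label{lem.count}
If all cells of a list of $k$ ladders are non-empty then $k\le d$.
\end{lemma}

\begin{proof}
Let $n$ bound the sizes of all rungs and let $M$ be a natural number. The
first~$M$ rungs of the ladders together have at most $knM$ points. Members of the
cells of different $\bar m\in M^k$ have different traces on these points.
By~(F1) we get $M^k\le(knM+1)^d$, and this holds for all~$M$.
\end{proof}

\begin{lemma}\label{lem.step}
Let $\mu$ be an infinite cardinal and let $\tau(Z)>\mu$. Let $P$ be a property of
subfamilies of~$\calF$ that passes to larger subfamilies. Let a list of ladders be
given, and assume that for each of its cells~$\calW$ and each finite
$b\subseteq Z$ the family $\calW[b]$ has a subfamily of cardinality at most~$\mu$
with property~$P$. Then we can add a ladder to the list in such a way that all
new cells have property~$P$.
\end{lemma}

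\begin{proof}
There is an~$n$ such that for every $\calB\subseteq\calF$ with
$\card\calB\le\mu$ some subset of~$Z$ with at most $n$ points is contained in no
member of~$\calB$. For otherwise we could take a counterexample~$\calB_n$ for
each~$n$, and $\bigcup_n\calB_n$ would show that $\tau(Z)\le\mu$.

We choose the rungs $a_m\subseteq Z$ by recursion. Let $b=\bigcup_{l<m}a_l$. For
every old cell~$\calW$ take $\calB_{\calW,m}\subseteq\calW[b]$ of cardinality at
most~$\mu$ and with property~$P$. The union of these countably many families has
cardinality at most~$\mu$. Let $a_m\subseteq Z$ be a set of at most $n$ points
that is contained in none of its members.

All members of $\calB_{\calW,m}$ stop at~$m$ on the new ladder. So the new cell
determined by $\calW$ and~$m$ includes $\calB_{\calW,m}$ and has property~$P$.
\end{proof}

\subsection{Finitely many cardinals suffice}

We use the ladders twice. The first time they take us past limit cardinals.

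\begin{proposition}\label{prop.exists}
For every $Z\subseteq X$ there is a finite set~$s$ of infinite regular cardinals,
none larger than~$\tau(Z)$, such that $\calF$ $s$-covers~$Z$.
\end{proposition}

\begin{proof}
We use induction on $\lambda=\tau(Z)$. If $\lambda$ is finite then $s=\emptyset$
will do. Otherwise take the sets~$Y_\zeta$ from Lemma~\ref{lem.pieces} and put
$Z_\xi=\bigcup_{\zeta<\xi}Y_\zeta$ for $\xi<\lambda$. If $\lambda=\aleph_0$ then
this chain shows that $s=\{\aleph_0\}$ will do. So let $\lambda$ be uncountable.

We claim that there is an infinite $\mu<\lambda$ with $\tau(Z_\xi)\le\mu$ for
all~$\xi$. If not then we can find
$\omega=\xi_0<\xi_1<\dots<\xi_{d+1}<\lambda$ with
$\tau(Z_{\xi_{j+1}})>\card{\xi_j}$ for $j\le d$. Say that a family has
property~$P_j$ if every union of finitely many~$Y_\zeta$ with $\zeta<\xi_j$ is
contained in one of its members. The family~$\calF$ has~$P_{d+1}$.

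If $\calW$ has~$P_{j+1}$ and $b\subseteq Z_{\xi_{j+1}}$ is finite, then $b$ is
covered by finitely many~$Y_\zeta$ with $\zeta<\xi_{j+1}$. Hence $\calW[b]$
has~$P_j$, and so does a subfamily of cardinality at most~$\card{\xi_j}$. We can
therefore apply Lemma~\ref{lem.step} to $\card{\xi_j}$, $Z_{\xi_{j+1}}$ and~$P_j$,
for $j=d$, $d-1$, \dots,~$0$ in turn. The result is a list of $d+1$ ladders whose
cells have~$P_0$ and so are non-empty. This contradicts Lemma~\ref{lem.count} and
proves the claim.

By combining $\omega$-covers along a cofinal part of the chain we find that
$\lambda=\tau(Z)\le\mu\cdot\cf\lambda$. So $\lambda$ is regular. By the inductive
assumption each $Z_\xi$ is $s_\xi$-covered, where $s_\xi$ consists of cardinals
that are at most~$\mu$. There are at most $\mu$ such finite sets, so one of them,
$s'$ say, occurs for cofinally many~$\xi$. Then $\calF$
$(s'\cup\{\lambda\})$-covers~$Z$.
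\end{proof}

\subsection{Counting the cardinals}

The decomposition that we just found may be wasteful, so we pass to a minimal
one. For distinct finite sets of cardinals write $s\prec s'$ if the largest
element of $s\symdif s'$ belongs to~$s'$. This is a well-order. Let $v(Z)$ be the
least~$s$ such that $\calF$ $s$-covers~$Z$. By Proposition~\ref{prop.exists} it
exists, and
\begin{equation}\label{eq.v}
\text{no element of $v(Z)$ is larger than $\tau(Z)$.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm.decomposition}]
Let $s=v(X)$, let $\kappa_1>\dots>\kappa_k$ be its uncountable elements, and put
$s_j=s\setminus\{\kappa_1,\dots,\kappa_j\}$. For $j\le k$ we construct a list of
$j$~ladders and a set~$Z^j$ such that
\begin{equation}\label{eq.invariant}
v(Z^j)=s_j\quad\text{and every cell of the list $s_j$-covers $Z^j$.}
\end{equation}
In words: each cell by itself covers $Z^j$ as economically as the whole family.

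We begin with $Z^0=X$. Assume that \eqref{eq.invariant} holds for some $j<k$.
Write $\kappa=\kappa_{j+1}$ and $\mu=\max(s_{j+1}\cup\{\aleph_0\})$, so that
$\mu<\kappa$. For every cell~$\calW$ there is a $\kappa$-chain
$\langle Z^\calW_\xi:\xi<\kappa\rangle$ with union~$Z^j$ whose terms are
$s_{j+1}$-covered by~$\calW$. Put
$$
Z_\xi=\bigcap_{\calW}Z^\calW_\xi .
$$
There are countably many cells and $\kappa$ is regular and uncountable, so the
$Z_\xi$ again form a $\kappa$-chain with union~$Z^j$. Every cell
$s_{j+1}$-covers every~$Z_\xi$; in particular $v(Z_\xi)\preceq s_{j+1}$.

There are at most $\mu$ sets $s'\preceq s_{j+1}$, so one of them is equal
to~$v(Z_\xi)$ for cofinally many~$\xi$. Then $\calF$
$(s'\cup\{\kappa\})$-covers~$Z^j$. As $v(Z^j)=s_{j+1}\cup\{\kappa\}$ we must have
$s'=s_{j+1}$. Let $Z^{j+1}$ be a term of the chain with $v(Z^{j+1})=s_{j+1}$.

To get the next ladder we apply Lemma~\ref{lem.step} to $\mu$, the set~$Z^j$, and
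the property of $s_{j+1}$-covering~$Z^{j+1}$. By~\eqref{eq.v} we have
$\tau(Z^j)\ge\kappa>\mu$. If $\calW$ is a cell and $b\subseteq Z^j$ is finite,
then some~$Z_\xi$ contains both $b$ and~$Z^{j+1}$. By parts (b) and~(a) of
Lemma~\ref{lem.basic} a subfamily of~$\calW[b]$ of cardinality at most~$\mu$
$s_{j+1}$-covers this~$Z_\xi$, and hence~$Z^{j+1}$. So the lemma applies, and it
yields \eqref{eq.invariant} for $j+1$.

In the end we have $k$ ladders with non-empty cells. By Lemma~\ref{lem.count}
this means that $k\le d$.

Now let $\calF$ be directed and suppose that $\card s=d+1$. Then $k=d$ and
$v(Z^d)=\{\aleph_0\}$. So every cell is an $\omega$-cover of~$Z^d$, but no member
of~$\calF$ contains~$Z^d$. Fix~$M$. For $i<M$ in turn choose, for each
$\bar m\in M^d$, a member $F_{\bar m,i}$ of the cell of~$\bar m$ that contains
$\{x_l:l<i\}$, and then choose $x_i\in Z^d$ outside these $M^d$ sets. The latter
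is possible because they are contained in a single member of~$\calF$. The
$M^{d+1}$ sets $F_{\bar m,i}$ have different traces on the union of
$\{x_i:i<M\}$ and the first $M$ rungs of the ladders. That union has $O(M)$
points, so for large~$M$ this contradicts~(F1).
\end{proof}

\section{Finite considerations}

By Theorem~\ref{thm.compact} and the passage to graphs it is enough to prove
Theorem~\ref{thm.all} for monotone schemes and finite~$X$. So in this section $X$
is finite and $\vc\calF\le d$. We may assume that $d\ge1$.

It is convenient to allow side information for a while. A \emph{message
from~$S$} is a string that consists of points of~$S$ and of symbols from a fixed
finite alphabet, which we use for digits and punctuation. The decoder knows
$X$ and~$\calF$ but not~$S$. The compressor knows~$S$ and has a member~$H$
of~$\calF$ in mind that contains~$S$.

\subsection{Pointing at a mistake}

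Suppose that the decoder already knows a superset~$Y$ of~$S$. The next lemma lets
the compressor either finish the game or name a point of $Y\setminus H$, although
such a point is not in the sample. Behind it is the relation between piercing and
packing in VC~classes, compare Matou\v{s}ek~\cite{Matousek}.

\begin{lemma}\label{lem.point}
For every non-empty $Y\subseteq X$ there is a function~$\varphi_Y$ on messages,
depending only on $\calF$ and~$Y$, with the following property. For all
$S\subseteq Y$ and $H\in\calF$ there is a message from~$S$ of length $O(d)$ whose
value is either a member of~$\calF$ that contains~$S$, or a point
of~$Y\setminus H$.
\end{lemma}

\begin{proof}
If a member of~$\calF$ contains~$Y$ then a constant function will do. Otherwise
the minimax theorem gives a real number $p\ge1$ and probability measures $\mu$
on~$Y$ and $\nu$ on~$\calF$ such that
$$
\mu(Y\setminus F)\ge 1/p \quad (F\in\calF)
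\qquad\text{and}\qquad
\nu\{F:y\notin F\}\le 1/p \quad (y\in Y).
$$
The terms of a $\frac1{2p}$-approximation for~$\mu$ form a set $T\subseteq Y$,
with at most $4cdp^2$ points, that meets every set $Y\setminus F$. Fix an
enumeration of~$T$. If $p<16cN$ then $O(d)$ digits suffice to name a point
of~$T\setminus H$. So assume that $p\ge16cN$. Then $p\ge64$ and
$\card T\le p^3$.

Let $n=\lfloor\sqrt p\rfloor$ and $q=13N$. We claim that there are
$F_1,\dots,F_n\in\calF$ such that every $y\in Y$ satisfies $y\notin F_i$ for fewer
than~$q$ indices~$i$. By (F2) and~(F3) there is a sequence of at most $cNp^2$
members of~$\calF$ such that each $y\in Y$ is omitted by a fraction of at most
$2/p$ of its terms. The points of~$Y$ realize at most $(cNp^2+1)^N\le p^{3N}$
patterns in this sequence. Draw $n$ of its terms, uniformly and independently.
For a point with a given pattern the probability of being omitted at least $q$
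times is at most
$$
\binom nq\Bigl(\frac2p\Bigr)^q\le\Bigl(\frac2{\sqrt p}\Bigr)^q\le p^{-q/4}.
$$
As $p^{3N-q/4}<1$ the claim follows. Fix such $F_1$, \dots,~$F_n$.

If $S\not\subseteq F_i$ then we can name the index~$i$ by a message from~$S$ of
length~$O(d)$: send a point $x\in S\setminus F_i$ and the position of~$i$ among
the fewer than~$q$ indices~$l$ with $x\notin F_l$.

If some $F_i$ contains~$S$ then take the first such~$i$. Either $i=1$ or we can
name $i-1$, and in both cases we can name~$F_i$. If no $F_i$ contains~$S$ then we
can name every index. Since $n\ge8$ we have $\card T\le p^3\le(n+1)^6\le n^7$, so
seven indices suffice to name a point of $T\setminus H$.
\end{proof}

\subsection{Lowering the dimension}

We now produce supersets to which the lemma can be applied. For a set~$L$ that is
shattered by~$\calF$ put
$$
D(L)=\bigcup_{K\subseteq L}\ \bigcap\{F\in\calF:F\cap L=K\}.
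$$
For a list $\bar L=\langle L_1,\dots,L_r\rangle$ of shattered sets let
$Y(\bar L)$ be the set of points that belong to~$D(L_i)$ for more than half of
the indices~$i$.

Reading off labels from a shattered set of maximal size goes back to Floyd and
Warmuth~\cite{FW}. The use of the minimax theorem and of approximations to obtain
a short majority vote is that of Moran and Yehudayoff~\cite{MY}; see also Eshel
and Kaplan~\cite{EK}.

\begin{lemma}\label{lem.drop}
There is a number $R=2^{O(d)}$, depending only on~$d$, with the following
property. Let $S\subseteq H\in\calF$ and $W\subseteq X\setminus H$, and assume
that $t=\vc(\calF\restr S)\ge1$. Then at least one of the following holds.
\begin{enumerate}
\item[(i)] There is a set $T\subseteq S\cup W$ with at most $R$ points such that
  the family $\calF_T=\{F\in\calF:F\cap T=S\cap T\}$ satisfies
  $\vc(\calF_T\restr S)<t$.
\item[(ii)] There is a list~$\bar L$ of at most $R$ shattered subsets of~$S$ such
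  that $Y(\bar L)$ contains~$S$ and is disjoint from~$W$.
\end{enumerate}
\end{lemma}

Note that $H\in\calF_T$ for every $T\subseteq S\cup W$.

\begin{proof}
A \emph{witness}~$w$ consists of a $t$-element set $L\subseteq S$ and, for every
$K\subseteq L$, a member~$F_K$ of~$\calF$ with $F_K\cap L=K$. Its error set is
$E_w=\bigcup_K(F_K\symdif H)$. We first show that
\begin{equation}\label{eq.correct}
S\setminus E_w\subseteq D(L)
\quad\text{and}\quad
(W\setminus E_w)\cap D(L)=\emptyset .
\end{equation}
A point of $W\setminus E_w$ belongs to no~$F_K$, whereas
$D(L)\subseteq\bigcup_KF_K$. A point $x\in S\setminus E_w$ belongs to
every~$F_K$. In particular $x\notin L$, and all sets $K\cup\{x\}$ occur as traces
on $L\cup\{x\}$. But $L\cup\{x\}$ has $t+1$ points of~$S$ and so is not
shattered. Hence some $K\subseteq L$ does not occur as a trace on it. This says
that every $F$ with $F\cap L=K$ contains~$x$, and so $x\in D(L)$.

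We take $R\ge cd4^{d+2}$ and assume that (i) fails. Let $\mu$ be a probability
measure on $S\cup W$. Let $T\subseteq S\cup W$ be the set of terms of a
$2^{-d-2}$-approximation for the sets $F\symdif H$, as given by~(F3). Every
$F\in\calF_T$ satisfies $\mu(F\symdif H)\le2^{-d-2}$. Because (i) fails there is a
witness~$w$ all of whose sets~$F_K$ belong to~$\calF_T$. It satisfies
$\mu(E_w)\le\frac14$.

By the minimax theorem there is a probability measure on the set of witnesses for
which all sets $B_x=\{w:x\in E_w\}$, with $x\in S\cup W$, have measure at
most~$\frac14$. The trace of~$B_x$ on $e$ given witnesses is determined by the
membership pattern of~$x$ in at most $e2^d+1$ members of~$\calF$. If these
witnesses are shattered then $2^e\le(e2^d+2)^N$, by~(F2), and so $e=O(dN)$.

By~(F3) the sets~$B_x$ therefore have a $\frac15$-approximation
$w_1$, \dots,~$w_r$ with $r=O(dN)$; we take $R$ at least as large as this bound.
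Every point of $S\cup W$ belongs to~$E_{w_i}$ for at most $\frac9{20}r$
indices~$i$. By~\eqref{eq.correct} the sets $L_1$, \dots,~$L_r$ of these witnesses
satisfy~(ii).
\end{proof}

\subsection{Every VC class can be compressed}

\begin{proof}[Proof of Theorem~\ref{thm.all}]
Let $S\subseteq H\in\calF$ with $\vc(\calF\restr S)\ge1$. We show that a message
from~$S$ of length $2^{O(d)}$ can name either a member of~$\calF$ that
contains~$S$, or a subfamily that has $H$ as a member and has smaller dimension
on~$S$.

Consider all lists~$\bar L$ of at most $R$ shattered subsets of~$S$ for which
$S\subseteq Y(\bar L)$. Each of them is a message from~$S$ of length $O(dR)$, and
from it the decoder can compute $Y(\bar L)$ and $\varphi_{Y(\bar L)}$. Append the
message that Lemma~\ref{lem.point} provides for $Y(\bar L)$, $S$ and~$H$. If for
some list this names a member that contains~$S$ then we are done. Otherwise it
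names, for every list, a point of $Y(\bar L)\setminus H$. Let $W$ be the set of
all these points.

For this~$W$ alternative~(ii) of Lemma~\ref{lem.drop} is impossible, by
construction. So there is a set~$T$ as in~(i). We send the points of $T\cap S$
and, for each point of $T\cap W$, the message that names it. This has length
$O(dR^2)$, and it determines~$\calF_T$.

Both players now continue with $\calF_T$ in place of~$\calF$; the
functions~$\varphi_Y$ are fixed in advance for all subfamilies. After at most $d$
rounds either a member that contains~$S$ has been named, or the current family has
dimension~$0$ on~$S$. In the latter case all its members have the same trace
on~$S$ as~$H$, and the decoder may take any one of them. The complete message has
length $2^{O(d)}$.

It remains to get rid of the symbols. A sample with at most one point is sent as
it is. For any other sample we begin with two of its points, $y\ne z$. After that
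we write a point~$x$ of the message as $y$ followed by~$x$, and a symbol as $z$
followed by a word of fixed length in $y$ and~$z$. This multiplies the length by
a constant only.
\end{proof}

\subsection{What remains}

Hart~\cite{Hart} showed that the finite subsets of the unit interval have no Borel
measurable compression scheme. Our schemes on infinite sets come from
ultrafilters and well-orders, and nothing above says that they can be chosen to be
measurable.

There is also a gap of one point. I do not know whether an $\omega$-cover of
VC~dimension~$d$ that is not directed can require a scheme of size $d+1$.

\end{document}
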